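# Higher-Order Neurons Can Require Exponents of Tower Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt proved that a higher-order neuron with $k$ monomials in $n$ variables shatters $nk+1$ points by turning real exponents into large integers. We study how large the integers must be when the points are prescribed. For all large $n$ and $2\le k\le n/8$, we construct a subset of $\{0,1,2,3\}^n$ that this neuron shatters, but only with degree at least a tower of twos of height $\lfloor nk/400\rfloor$. Real exponents of size $O(n)$ suffice for the same set. If the input $-1$ is also admitted, the set extends to a shattered set of $nk+1$ points, and single dichotomies require this degree for all $2\le k\le 2^{n/8}$. These bounds remain true with almost every $\xi>1$ in place of $3$. For almost every $\xi$ we also prove that a tower of height $O(nk)$ always suffices.

## 1 Introduction

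A higher-order neuron classifies points by the sign of a polynomial that has few monomials and unrestricted degree. Schmitt (2005) showed that, with $k$ monomials in $n$ variables, its Vapnik-Chervonenkis (VC) dimension is at least $nk+1$. His proof rewrites a Gaussian radial basis function network as a sum of products with rational exponents and then scales the exponents until they become integers. He concluded that large exponents are a source of classification power, and suggested that this view might lead to new learning algorithms.

The points in that proof are chosen so that scaling does no harm. A natural strengthening would bound the exponents for every set that the neuron shatters, at least over a fixed small alphabet. Learning algorithms need such a bound, since they cannot choose their data. It would also remove the degree $d$, for such alphabets, from the upper bound $2nk\log(9d)$ on the VC dimension (Schmitt, 2002).

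We show that no elementary bound of this kind exists, even for two monomials and the inputs $0,1,2,3$. For large $n$ and $2\le k\le n/8$, shattering can require a tower of height proportional to $nk$, the number of exponents. With the additional input $-1$, this happens for sets of exactly $nk+1$ points, and for single dichotomies up to $k=2^{n/8}$. The lower bounds concern neurons with the given number $k$ of monomials. A version with height proportional to $n$ holds against all neurons with fewer than $4k/3$ monomials.

Two upper bounds delimit the phenomenon. Over $\{-1,0,1,2\}$, degree $(2nk)^{O(nk)}$ is always enough. Over $\{-1,0,1,2,\xi\}$, for almost every $\xi>1$, a tower of height $O(nk)$ is enough. Hence, for almost every $\xi$, large $n$, and $2\le k\le 2^{n/8}$, the worst-case height is $\Theta(nk)$. We do not prove this upper bound for $\xi=3$.

Later work has improved the value $nk+1$ itself. Unions of $k$ halfspaces have VC dimension $\Omega(nk\log k)$ for $n\ge4$ (Csikós et al., 2019), and Schmitt's substitution carries this over to higher-order neurons. The known lower bounds on the size of parameters, however, appear all to be elementary. Threshold gates on Boolean inputs can need integer weights of size $2^{\Theta(n\log n)}$, and never more (Muroga, 1971; Håstad, 1994). Polynomial threshold functions can need doubly exponential weights (Podolskii, 2013). Closest to our question is the work of Hansen and Podolskii (2015), who proved a degree lower bound for sign representations with a constant number of monomials on $\{1,2\}^n$. By our first upper bound, degrees on that domain never need to exceed $(2nk)^{O(nk)}$.

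Our construction combines two classical facts. The ratios $2^a/3^{a'}$ are dense in the positive reals, and by Baker's theory they approach $1$ only polynomially fast in $a$. Karimov et al. (2025) use the same facts to decide linear inequalities in powers of two bases, and Hieronymi (2010) showed that the real field with such powers has an undecidable theory. Here the facts are put into a feedback loop. A large exponent in one monomial forces a ratio in another monomial to be very close to $1$, and this forces an exponentially larger exponent. For a single base, Gallego-Hernández and Mansutti (2025) bound the smallest solution of a system of polynomial inequalities by eliminating one exponent at a time. Our second upper bound follows that plan with two bases.

Section 2 fixes the notation. Section 3 builds the feedback loop, and Section 4 derives the lower bounds from it. The upper bounds are proved in Section 5.

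## 2 Definitions

A *higher-order neuron with $k$ monomials in $n$ variables* computes functions
$$f(\boldsymbol x)=w_0+\sum_{j=1}^k w_j\,x_1^{b_{j,1}}\cdots x_n^{b_{j,n}}$$
with real weights and nonnegative integer exponents, where $0^0=1$. By the *degree* we mean the largest exponent. The total degree is at most $n$ times as large.

A *dichotomy* of a set labels each point with $+$ or $-$. The function $f$ *induces* it if $f\ge0$ at the points labeled $+$ and $f<0$ at the others. A set is *shattered* if all its dichotomies are induced.

We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm. Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$, and put $\operatorname{tow}(h)=\exp_{\lfloor h\rfloor}(1)$.

**Definition.** A number $\xi>1$ is *admissible* if there is $\kappa\ge1$ such that
$$|2^a\xi^{-a'}-1|\ \ge\ (2a)^{-\kappa}\qquad\text{for all integers } a\ge1,\ a'\ge0. \tag{1}$$

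The theory of linear forms in logarithms gives a constant $\kappa\ge2$ with $|2^a3^{-a'}-1|\ge(2\max\{a,a'\})^{-\kappa}$ (see Matveev, 2000). Since $2^a3^{-a'}\le 2/3$ for $a'\ge a$, the number $3$ is admissible. So is every $\xi>1$ for which $\log\xi$ is irrational and not a Liouville number, and hence almost every $\xi>1$.

If $\xi$ is admissible, then $\log \xi$ is irrational. By Kronecker's theorem, the numbers $2^a\xi^{-a'}$ with $a,a'\ge1$ are then dense in $(0,\infty)$.

## 3 Auxiliary Constructions

Fix an admissible $\xi$. A *register* is a pair of variables, which we put into one of four states:
$$\textit{idle } (1,\xi),\qquad \textit{called } (2,1),\qquad \textit{half-called } (2,\xi),\qquad \textit{cleared } (0,0).$$
Suppose a monomial has exponents $(a,a')$ in a register. Relative to the idle state, calling the register multiplies the monomial by $2^a\xi^{-a'}$, and half-calling multiplies it by $2^a$.

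Let $k\ge2$ and $R\ge1$. We take two disjoint groups of $5R$ registers, the *odd side* and the *even side*. The side of an index $j\in\{1,\dots,k\}$ is given by its parity.

**Definition.** A *system* is a list $M_1,\dots,M_k$ in which $M_j$ is a positive multiple of a monomial in the variables of the side of $j$. A *test* is a pair $(J,\boldsymbol x)$, where $J$ contains at most one index of each parity and $\boldsymbol x$ assigns a state to every register. Its *value* is $-1+\sum_{j\in J}M_j(\boldsymbol x)$.

Let $j_0,j_1,\dots,j_L$ be the sequence formed by $R$ copies of $1,2$, then $R$ copies of $3,4$, and so on through $\lfloor k/2\rfloor$ pairs. Thus $L+1=2R\lfloor k/2\rfloor$, and the parities alternate.

For $\ell=1,\dots,L$, allocate two registers $U_\ell,V_\ell$ to the index $j_\ell$ and three registers $W_{\ell,1},W_{\ell,2},W_{\ell,3}$ to the index $j_{\ell-1}$. Each index receives registers from its own side and never receives the same register twice. This is possible because it occurs at most $R$ times. Different indices may share registers.

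*Stage* $\ell$ consists of the following labeled tests. Registers that are not mentioned are idle, and test 5 is omitted for $\ell=1$.

| Test | $J$ | Registers | Value | Label |
|---|---|---|---|---|
| 1 | $\{j_{\ell-1},j_\ell\}$ | call $U_\ell,W_{\ell,1}$ | $X_1+Y_1-1$ | $+$ |
| 2 | $\{j_{\ell-1},j_\ell\}$ | call $U_\ell,W_{\ell,2}$ | $X_1+Y_2-1$ | $-$ |
| 3 | $\{j_{\ell-1},j_\ell\}$ | call $U_\ell,V_\ell,W_{\ell,2}$ | $X_2+Y_2-1$ | $+$ |
| 4 | $\{j_{\ell-1},j_\ell\}$ | call $U_\ell,V_\ell,W_{\ell,3}$ | $X_2+Y_3-1$ | $-$ |
| 5 | $\{j_{\ell-1}\}$ | call $W_{\ell,1}$; half-call all $V_i$ with $i<\ell$ and $j_i=j_{\ell-1}$ | $2^{h_\ell}Y_1-1$ | $-$ |

Here $X_1,X_2$ denote the values of $M_{j_\ell}$ in tests 1–4, and $Y_1,Y_2,Y_3$ those of $M_{j_{\ell-1}}$. The notation is consistent because the two monomials depend on different sides. If $(a_i,a_i')$ are the exponents of $M_{j_i}$ in $V_i$, then
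$$\frac{X_2}{X_1}=2^{a_\ell}\xi^{-a'_\ell},\qquad h_\ell=\sum_{1\le i<\ell,\ j_i=j_{\ell-1}}a_i\ \ge\ a_{\ell-1}\quad(\ell\ge2). \tag{2}$$
We call these $5L-1$ tests the *chain*. We first show that every labeling of the chain can be realized.

**Lemma 1.** *Let $D_1,\dots,D_k>0$, and prescribe a sign for each test of the chain. There is a system in which every test has a nonzero value of the prescribed sign, and $M_j=D_j$ when all registers are idle.*

*Proof.* The coefficient of $M_j$ is chosen last, so as to make its idle value $D_j$. The value of $M_j$ in a test then depends only on its exponents in the registers that are called or half-called.

We treat the stages in order, using only positive exponents in allocated registers. At a stage $\ell\ge2$, the number $h_\ell\ge1$ is therefore already fixed. Choose $Y_1,X_1,Y_2,X_2,Y_3$ in this order, all in $(0,1)$, as follows.

- Put $Y_1$ on the side of $2^{-h_\ell}$ required by test 5. For $\ell=1$ there is no condition.
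- Put $X_1$ on the side of $1-Y_1$ required by test 1.
- Put $Y_2$ on the side of $1-X_1$ required by test 2.
- Put $X_2$ on the side of $1-Y_2$ required by test 3.
- Put $Y_3$ on the side of $1-X_2$ required by test 4.

Each condition describes a nonempty open subinterval of $(0,1)$. By density, it can be met by choosing the exponents in $W_{\ell,1},U_\ell,W_{\ell,2},V_\ell,W_{\ell,3}$, respectively. None of these exponents has been fixed before. All remaining exponents are set to zero. ∎

The labeling in the table, however, can be realized only at great cost.

**Lemma 2.** *There is $R_0$, depending only on $\xi$, such that the following holds for $R\ge2R_0$. If a system has nonnegative values on the tests labeled $+$ in the table and negative values on the others, then $a_L\ge\operatorname{tow}(Rk/3)$.*

*Proof.* Tests 2 and 3 give $X_2>X_1$. By (2), we have $a_\ell\ge1$ for every $\ell$.

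Let $\ell\ge2$. Test 5 gives $Y_1<2^{-h_\ell}$, so test 1 gives $X_1>1-2^{-h_\ell}$. Test 4 gives $X_2<1$. As $h_\ell\ge1$, it follows that
$$0<2^{a_\ell}\xi^{-a_\ell'}-1<\frac1{2^{h_\ell}-1}\le2^{1-h_\ell}.$$
Comparison with (1) yields $a_\ell\ge2^{h_\ell/\kappa-2}$. With $R_0=\lceil2\kappa\log(8\kappa)\rceil$, we obtain
$$h_\ell\ge R_0\quad\Longrightarrow\quad \frac{a_\ell}{2\kappa}\ \ge\ 2^{h_\ell/(2\kappa)}. \tag{3}$$
The conclusion of (3) implies $a_\ell\ge h_\ell$. Since $h_{\ell+1}\ge a_\ell$, the hypothesis of (3) passes from each stage to the next.

The hypothesis holds at $\ell=2R_0$, because $h_{2R_0}=a_1+a_3+\dots+a_{2R_0-1}\ge R_0$. Also $R_0\ge2\kappa$. Iterating (3) therefore gives $a_L\ge\operatorname{tow}(L+1-2R_0)$. Finally, $L+1-2R_0\ge R\lfloor k/2\rfloor\ge Rk/3$. ∎

## 4 Degree Bounds for Higher-Order Neurons

A neuron is free to use every variable in every monomial, so it need not behave like a system. We add control points whose labels force it to do so. They are chosen such that the whole set remains shattered.

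**Theorem 3.** *Let $\xi$ be admissible, for instance $\xi=3$. Let $n$ be sufficiently large in terms of $\xi$, and let $2\le k\le n/8$. There is a set $S\subseteq\{0,1,2,\xi\}^n$ with the following properties.*

1. *The higher-order neuron with $k$ monomials shatters $S$.*
2. *Some dichotomy of $S$ is induced by this neuron only with degree at least $\operatorname{tow}(nk/400)$.*
3. *If nonnegative real exponents are allowed, $k$ monomials shatter $S$ with exponents of size $O_\xi(n)$.*
4. *$S$ is contained in a set of $nk+1$ points of $\{-1,0,1,2,\xi\}^n$ that the higher-order neuron with $k$ monomials shatters.*

*Proof.* Let $R=\lfloor n/100\rfloor$, so that $Rk/3\ge nk/400$ for large $n$. Besides the two sides, we use *switch registers* $Z_1,\dots,Z_k$ and two *spare registers*. This takes $20R+2k+4\le n/2$ variables. The other variables are called *free*. Unless stated otherwise, the spare registers are idle and the free variables equal $1$.

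The set $S$ consists of the following points.

- The origin, labeled $-$.
- For each $j$, a point $\boldsymbol q_j$ labeled $-$, in which $Z_j$ is idle, and a point $\boldsymbol q_j'$ labeled $+$, in which $Z_j$ is called. In both, the side of $j$ is idle, while the other side and the other switch registers are cleared.
- For each test $(J,\boldsymbol x)$ of the chain, the point that agrees with $\boldsymbol x$ on the two sides and has $Z_j$ idle for $j\in J$ and cleared for $j\notin J$. It carries the label in the table.

*Property 1.* Take any dichotomy. We shall induce it with nonzero values. Since we can then negate the function, we may assume that the origin is to be negative.

Set $w_0=-1$. Let the $j$th term depend only on $Z_j$ and the side of $j$. Give it the idle value $D_j=2$ or $D_j=1/2$, according to the sign required at $\boldsymbol q_j$. By density, choose positive exponents in $Z_j$ that produce the required sign at $\boldsymbol q_j'$. The term vanishes whenever $Z_j$ is cleared. So the values of the neuron at the test points are the values of the tests, and Lemma 1 supplies the remaining exponents.

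*Property 2.* Suppose that $f$ induces the labels listed above. Since $f(\boldsymbol q_j)\ne f(\boldsymbol q'_j)$, some term of $f$ takes different values at these two points. This term contains a variable of $Z_j$. It contains no variable of another switch register or of the other side, since those vanish at both points.

The $k$ terms obtained in this way are distinct, so they account for all monomials of $f$. Number them accordingly. Then $w_0=f(\boldsymbol 0)<0$, and $f(\boldsymbol q_j')\ge0$ implies $w_j>0$. Hence the values of $f/|w_0|$ at the test points are the test values of a system. Lemma 2 gives the bound.

*Property 3.* Repeat the proof of property 1, with first exponent $2$ in each allocated register and in the term's own switch register. A real second exponent $a'\ge0$ then produces any factor in $(0,4]$, and we have $2\le h_\ell\le2R$.

In Lemma 1, take $Y_1=1/2$ at the first stage, and take every other value sufficiently close to the threshold with which it is compared. Then $Y_1,Y_2,Y_3\ge2^{-2R-1}$ and $X_1,X_2\ge1/4$ at all stages. For the switch registers, the factors $4$ and $1/4$ suffice. So all factors lie in $[2^{-2R-2},4]$, which gives $a'\le(2R+4)/\log\xi$.

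*Property 4.* For each $j$ and each free variable $y$, we add two points. In both, $Z_j$ and the two sides are idle, and the other switch registers are cleared. The first point calls the first spare register and has $y=2$. The second calls the second spare register and has $y=-1$.

Extend the $j$th term from property 1, keeping its idle value. Choose its exponents in the spare registers so that the two calls change the idle value into some $\beta\in(1/4,1/2)$ and some $\beta'>1$. If $y$ has exponent $b$, the neuron takes the values
$$\beta2^b-1\qquad\text{and}\qquad\beta'(-1)^b-1$$
at the two new points. The choices $b=0,1,2,3$ give all four sign patterns, with nonzero values, and affect no other point.

Thus $S$ together with at least $nk$ new points is shattered. Since $1\le|S|\le5Rk+2k\le nk$, we can discard new points until exactly $nk+1$ points remain. ∎

The restriction $k\le n/8$ comes from the switch registers. For a single dichotomy we can use far fewer switch variables, by means of the averaging argument for the parity function that goes back to Minsky and Papert (1969).

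**Theorem 4.** *Let $\xi$ be admissible, let $n$ be sufficiently large in terms of $\xi$, and let $2\le k\le2^{n/8}$. Some dichotomy of a subset of $\{-1,0,1,2,\xi\}^n$ is induced by the higher-order neuron with $k$ monomials, but only with degree at least $\operatorname{tow}(nk/400)$.*

*Proof.* Let $R=\lfloor n/100\rfloor$ and $m=\lceil\log k\rceil$. Attach to each side its own block of $2m$ switch variables. This is possible since $20R+4m\le n$. Unused variables are set to $1$. Choose distinct $m$-element sets $A_1,\dots,A_k$, with $A_j$ in the block attached to the side of $j$. We take the following points.

- The origin, labeled $-$.
- For each $j$ and each $\boldsymbol t\in\{-1,1\}^{A_j}$, the point $\boldsymbol q_{j,\boldsymbol t}$ that agrees with $\boldsymbol t$ on $A_j$. Its other switch variables are $0$, the side of $j$ is idle, and the other side is cleared. Its label is the sign of $\chi(\boldsymbol t)=\prod_i t_i$.
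- For each test $(J,\boldsymbol x)$, the point that agrees with $\boldsymbol x$ on the two sides, with switch variables $1$ on $\bigcup_{j\in J}A_j$ and $0$ elsewhere. It carries the label in the table.

Note that $A_i\subseteq\bigcup_{j\in J}A_j$ holds if and only if $i\in J$. The dichotomy is therefore induced by $-1+\sum_jM_j\prod_{y\in A_j}y$, where the system comes from Lemma 1 with all $D_j=2$.

Conversely, let $f$ induce it. Then $\sum_{\boldsymbol t}\chi(\boldsymbol t)f(\boldsymbol q_{j,\boldsymbol t})>0$. A term contributes to this sum only if it contains every variable of $A_j$, no other switch variable, and no variable of the other side. This again accounts for all $k$ monomials. The origin gives $w_0<0$, and $\boldsymbol t=(1,\dots,1)$ gives $w_j>0$. So $f/|w_0|$ defines a system, and Lemma 2 applies. ∎

The same averaging shows that a moderate surplus of monomials does not remove the tower.

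**Corollary 5.** *Let $\xi$ be admissible, let $n$ be sufficiently large in terms of $\xi$, and let $k\le 2^{n/8}$ be a positive multiple of $3$. Some dichotomy of a subset of $\{-1,0,1,2,\xi\}^n$ is induced with $k$ monomials, while every neuron that induces it with fewer than $4k/3$ monomials has degree at least $\operatorname{tow}((n-1)/400)$.*

*Proof.* Apply Theorem 3 with two monomials and $\lfloor n/2\rfloor$ variables. Let $g$ induce the dichotomy in property 2 with nonzero values on $S$. Among the other variables, choose distinct nonempty sets $A_1,\dots,A_{k/3}$ of equal size.

Consider all points $(\boldsymbol x,\boldsymbol t)$ where $\boldsymbol x\in S$ and $\boldsymbol t$ is $\pm1$ on one set $A_i$ and $0$ elsewhere. Label them by the sign of $g(\boldsymbol x)\sum_i\prod_{l\in A_i}t_l$, which has $k$ monomials.

Let $f$ induce this dichotomy, and put $g_i(\boldsymbol x)=\sum_{\boldsymbol t\in\{-1,1\}^{A_i}}\chi(\boldsymbol t)f(\boldsymbol x,\boldsymbol t)$. Then $g_i$ has the same strict signs as $g$ on $S$. A monomial of $f$ contributes to $g_i$ only if its set of $\boldsymbol t$-variables is exactly $A_i$. If $f$ has fewer than $4k/3$ monomials, some $g_i$ therefore has at most three terms. One of them is constant, because $g_i(\boldsymbol 0)<0$. So Theorem 3 applies to $g_i$, whose degree is at most that of $f$. ∎

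## 5 Comparison with Upper Bounds

We first show that the input $\xi$ is essential. The proof is a standard gap argument.

**Proposition 6.** *Every dichotomy of a subset of $\{-1,0,1,2\}^n$ that is induced with $k$ monomials is induced with $k$ monomials and degree $(2nk)^{O(nk)}$.*

*Proof.* Let $\boldsymbol b\in\mathbb Z^N$, with $N=nk$, list the exponents of an inducing neuron. Form the matrix that has one row for each point, containing $1$ and the values of the monomials. The signs of its minors determine which sign vectors occur in its column space (see Björner et al., 1999, Chapter 3). So it suffices to preserve these signs.

Keep the parities of the exponents, and keep which of them are zero. Each minor is then a fixed sum of at most $T=(k+1)!$ terms $\pm2^{\boldsymbol u\cdot\boldsymbol b}$ with $\boldsymbol u\in\{0,1\}^N$. Sort the terms by exponent, and split them into groups at every gap larger than $G=\lceil\log T\rceil$. The minor has the sign of the highest group with a nonzero sum, and it vanishes if there is none.

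It is thus enough to preserve each difference $(\boldsymbol u-\boldsymbol u')\cdot\boldsymbol b$ that lies in $[-G,G]$, and to keep the larger ones above $G$. Write $\boldsymbol b=2\boldsymbol c+\boldsymbol\pi$, where $\boldsymbol\pi$ is the parity vector. Our conditions, together with $\boldsymbol c\ge\boldsymbol 0$, form a solvable integer linear system in $\boldsymbol c$ with bounded coefficients and right-hand sides $O(N^2)$. Such a system has a solution of norm at most $N+1$ times the largest absolute subdeterminant of its augmented matrix (Schrijver, 1986, Theorem 17.1). This is $(2N)^{O(N)}$. ∎

With two bases, a sum of few terms can be very small without vanishing. The next lemma limits this cancellation for almost every base. Its measure estimate is a crude form of the Turán-Nazarov inequality (Nazarov, 1994).

**Lemma 7.** *For almost every $t>0$ there is $K$ such that the following holds for all integers $T\ge1$ and $H\ge2$. Let $\sum_i\gamma_it^{B_i}$ have at most $T$ terms, with distinct integers $|B_i|\le H$. Suppose each $\gamma_i$ is nonzero and is a sum of at most $T$ numbers $g2^A$ with integers $|g|,|A|\le H$. Then*
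$$\Big|\sum_i\gamma_it^{B_i}\Big|\ \ge\ H^{-KT^4}\max_i|\gamma_it^{B_i}|.$$

*Proof.* Put $t=e^\theta$. Fix a sum with $T$ terms, a number $0<\varepsilon\le1$, and an interval $[\theta_0,\theta_0+1/H]$. Let $\mu$ be the measure of the set of $\theta$ in this interval at which the sum is at most $\varepsilon$ times its largest term, in absolute value. If $\mu>0$, this set contains points $\theta_1,\dots,\theta_T$ at mutual distance at least $\mu/T$.

Let $y_l=e^{\theta_l-\theta_0}\ge1$. The matrix $(y_l^{B_i+H})_{l,i}$ has entries in $[1,e^2]$. Up to sign, its determinant is the Vandermonde product of the $y_l$ times a Schur polynomial, which is nonzero and has nonnegative integer coefficients. So the determinant has absolute value at least $(\mu/T)^{T^2}$.

Apply Cramer's rule to recover the largest of the numbers $|\gamma_ie^{B_i\theta_0}|$. This gives $1\le T!\,e^{2T}\varepsilon\,(T/\mu)^{T^2}$, and hence
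$$\mu\le8T\varepsilon^{1/T^2}.$$
The bound increases with $T$, so it also covers sums with fewer terms.

For given $T$ and $H$ there are at most $(2H+1)^{3T^2}\le H^{9T^2}$ sums. In any unit interval, the set of $\theta$ for which the assertion fails with a given $K$ therefore has measure at most $\sum_{T,H}8TH^{1+9T^2-KT^2}$. This tends to $0$ as $K\to\infty$. ∎

Call $\xi>1$ *generic* if Lemma 7 holds for both $\xi$ and $\alpha=\log\xi$. Almost every $\xi>1$ is generic, and we now fix such a number.

We use first-order formulas over the reals whose atoms compare integer polynomials with $0$. The *size* of a formula is its length when all polynomials are expanded and all coefficients and exponents are written in unary. A quantity is *$s$-bounded* if its absolute value is at most $\exp_C(s)$, where $C$ depends only on $\xi$. We need three facts.

**(F1)** A formula of size $s$ is equivalent to a quantifier-free formula of $s$-bounded size (Basu et al., 1996).

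**(F2)** If $Q$ is a nonzero integer polynomial with degree and coefficients at most $s$ in absolute value, then $1/Q(\xi)$ and $1/Q(\alpha)$ are $s$-bounded. This is Lemma 7 with $A=0$. In particular, $\alpha$ is transcendental.

**(F3)** If a nonempty set $E\subseteq(0,1)$ is defined by a formula of size $s$ with parameter $\xi$, then $1/\sup E$ is $s$-bounded. Indeed, by (F1), $\sup E$ is a root of a nonzero polynomial over $\mathbb Z[\xi]$ of $s$-bounded size. Now apply (F2) and Cauchy's bound on roots.

An integer vector $\boldsymbol b\in\mathbb Z^N$ *solves* a formula $\Phi(\boldsymbol y,\boldsymbol z,t)$ if the formula is true for $y_i=2^{b_i}$, $z_i=\xi^{b_i}$, and $t=\xi$.

**Lemma 8.** *For generic $\xi$ there is $C$ such that every solvable quantifier-free formula of size at most $s$ in $N\le s$ integer unknowns has a solution of norm at most $\exp_{CN}(s)$.*

*Proof.* Let $F(N,s)$ be the least valid bound that is at least $s$, so that $F(0,s)=s$. It suffices to prove
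$$F(N,s)\le\exp_C\big(F(N-1,\exp_C(s))\big) \tag{4}$$
for some $C$ depending only on $\xi$. Let $\boldsymbol b$ solve $\Phi$, and put $H=\|\boldsymbol b\|$. We use an $s$-bounded threshold $G\ge4s$, which is fixed in Step 2.

Suppose that $|\boldsymbol u\cdot\boldsymbol b|\le G$ for some nonzero integer vector with $\|\boldsymbol u\|\le s$. The integer vectors having the same product with $\boldsymbol u$ are of the form $\boldsymbol b_0+A\boldsymbol c$ with $\boldsymbol c\in\mathbb Z^{N-1}$, where $\boldsymbol b_0$ and $A$ have $s$-bounded integer entries. Substituting and clearing denominators gives a solvable formula of $s$-bounded size in $N-1$ unknowns. This yields a solution within the bound (4). We may therefore assume that
$$|\boldsymbol u\cdot\boldsymbol b|>G\qquad\text{for all }\boldsymbol u\in\mathbb Z^N\text{ with }0<\|\boldsymbol u\|\le s. \tag{5}$$
In particular, $H>G$.

*Step 1: choosing a direction.* For integer vectors with $\|\boldsymbol u\|,\|\boldsymbol v\|\le s$, let $\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol c)=\boldsymbol u\cdot\boldsymbol c+\alpha\,\boldsymbol v\cdot\boldsymbol c$. These forms include the coordinates, so their kernels divide $\mathbb R^N$ into closed pointed cones on which no form changes sign. By Cramer's rule, each extreme ray is spanned by a vector
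$$\boldsymbol r=\sum_{j=0}^N\alpha^j\boldsymbol r_j$$
with $s$-bounded integer vectors $\boldsymbol r_j$.

By Carathéodory's theorem, $\boldsymbol b$ is a nonnegative combination of at most $N$ such vectors from one cone. Fix one of them, $\boldsymbol r$, whose coefficient is at least $H/(N\|\boldsymbol r\|)$. A form that is positive at $\boldsymbol r$ is nonnegative on the whole cone. By (F2), there is thus $\delta>0$, with $1/\delta$ $s$-bounded independently of $G$, such that each of our forms satisfies
$$\lambda(\boldsymbol r)>0\quad\Longrightarrow\quad\lambda(\boldsymbol r)\ge\delta\ \text{ and }\ \lambda(\boldsymbol b)\ge\delta H. \tag{6}$$

*Step 2: passing to leading terms.* Let $P$ be a nonzero polynomial occurring in $\Phi$. Its term $g\boldsymbol y^{\boldsymbol u}\boldsymbol z^{\boldsymbol v}t^m$ takes at $\boldsymbol b$ the value
$$g\,2^{\boldsymbol u\cdot\boldsymbol b}\,\xi^{\boldsymbol v\cdot\boldsymbol b+m}=g\,\xi^m\,2^{\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol b)}.$$
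Let $\Lambda_P$ be the maximum of $\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol r)$ over the terms of $P$, and call the terms attaining it *leading*. Let $M$ be the largest absolute value of a leading term at $\boldsymbol b$.

Group the leading terms by the exponent $\boldsymbol v\cdot\boldsymbol b+m$. By (5), two terms in one group have the same $\boldsymbol v$ and $m$, and their exponents of $2$ differ by more than $4s$. So the sum of each group is at least half its largest term, in absolute value. By Lemma 7, the sum of all leading terms has absolute value at least
$$\tfrac12(2s^2H)^{-Ks^4}M.$$
By (6), the other terms contribute at most $s^2\xi^s2^{-\delta H}M$.

Fix an $s$-bounded $G\ge 4s$ such that the first quantity exceeds the second for all $H>G$. Then $P$ and the sum of its leading terms have the same sign $\sigma_P\in\{-1,1\}$ at $\boldsymbol b$. It remains to find a short integer vector at which every $P$ has the sign $\sigma_P$.

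*Step 3: eliminating one unknown.* For $\boldsymbol c\in\mathbb Z^N$ and $\boldsymbol\theta=(\theta_0,\dots,\theta_{N-1})\in\mathbb R^N$, define
$$P^*(\boldsymbol c,\boldsymbol\theta)=\sum_{\text{leading terms}}g\,\xi^m\,2^{\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol c)+\sum_{j<N}(\boldsymbol v\cdot\boldsymbol r_j)\theta_j}.$$
For an integer vector $\boldsymbol p=(p_0,\dots,p_N)$, put $\boldsymbol r(\boldsymbol p)=\sum_jp_j\boldsymbol r_j$ and $\theta_j(\boldsymbol p)=\alpha p_j-p_{j+1}$.

Let $(\boldsymbol u,\boldsymbol v)$ be the difference of the exponent vectors of two leading terms, so that $\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol r)=0$. Since $\alpha$ is transcendental,
$$\boldsymbol u\cdot\boldsymbol r_0=0,\qquad \boldsymbol v\cdot\boldsymbol r_N=0,\qquad \boldsymbol u\cdot\boldsymbol r_{j+1}=-\boldsymbol v\cdot\boldsymbol r_j\quad(j<N).$$
Hence $\lambda_{\boldsymbol u,\boldsymbol v}(\boldsymbol r(\boldsymbol p))=\sum_{j<N}(\boldsymbol v\cdot\boldsymbol r_j)\theta_j(\boldsymbol p)$. It follows that
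$$P^*(\boldsymbol c+\boldsymbol r(\boldsymbol p),\boldsymbol\theta)=2^{\omega}\,P^*(\boldsymbol c,\boldsymbol\theta+\boldsymbol\theta(\boldsymbol p)), \tag{7}$$
where $\omega=\lambda_{\boldsymbol u',\boldsymbol v'}(\boldsymbol r(\boldsymbol p))-\sum_{j<N}(\boldsymbol v'\cdot\boldsymbol r_j)\theta_j(\boldsymbol p)$ for the exponents $(\boldsymbol u',\boldsymbol v')$ of any leading term.

Let $\Psi(\boldsymbol c)$ state that some $\boldsymbol\theta$ satisfies $\sigma_PP^*(\boldsymbol c,\boldsymbol\theta)>0$ for all $P$. Treating the numbers $2^{\theta_j}$ as positive real variables and using (F1), we can write $\Psi$ as a quantifier-free formula of $s$-bounded size. It is solved by $\boldsymbol b$, with $\boldsymbol\theta=\boldsymbol 0$.

By (7), the solutions of $\Psi$ are invariant under adding integer multiples of each $\boldsymbol r_j$. Some $\boldsymbol r_j$ is nonzero, so some solution has an $s$-bounded coordinate. Fix this coordinate. By the definition of $F$, there is then a solution $\boldsymbol b'$ of $\Psi$ with
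$$\|\boldsymbol b'\|\le B:=F(N-1,\exp_C(s)).$$

*Step 4: returning to $\Phi$.* Consider those $\varepsilon\in(0,1)$ for which $[\varepsilon,1/\varepsilon]^N$ contains a cube of side $\varepsilon$ such that $\sigma_PP^*(\boldsymbol b',\boldsymbol\theta)\ge\varepsilon$ for all $P$ whenever $(2^{\theta_j})_j$ lies in the cube. By continuity, this set is nonempty. It is defined by a formula of $B$-bounded size with parameter $\xi$.

By (F3), we obtain $\boldsymbol\theta^*$, $\varepsilon>0$, and $0<\eta<1/2$, with $\|\boldsymbol\theta^*\|$, $1/\varepsilon$, and $1/\eta$ all $B$-bounded, such that
$$\sigma_PP^*(\boldsymbol b',\boldsymbol\theta)\ge\varepsilon\quad\text{for all }P\text{ whenever }\|\boldsymbol\theta-\boldsymbol\theta^*\|\le(1+\alpha)\eta. \tag{8}$$
Put $\beta_0=0$ and $\beta_{j+1}=\alpha\beta_j-\theta_j^*$. Call an integer $q\ge0$ *good* if there are integers $p_0=q,p_1,\dots,p_N$ with $|p_j-q\alpha^j-\beta_j|\le\eta$ for all $j$. In that case, (8) applies to $\boldsymbol\theta(\boldsymbol p)$, and $\|\boldsymbol r(\boldsymbol p)-q\boldsymbol r\|$ is $B$-bounded independently of $q$.

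Good integers occur at $B$-bounded distances. To see this, consider the points $(q\alpha,\dots,q\alpha^N)$ modulo $1$ for $Q$ consecutive values of $q$. By the Erdős-Turán-Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21) and summation of geometric series, their discrepancy is at most
$$\Big(\frac32\Big)^N\Big(\frac2D+\frac{(2D+1)^N}{Q\Delta}\Big)$$
for every positive integer $D$. Here $\Delta$ is the least distance from an integer of $\sum_{j=1}^Nh_j\alpha^j$, over integer vectors with $0<\|\boldsymbol h\|\le D$. By (F2), we can choose first $D$ and then $Q$, both $B$-bounded, to make the discrepancy smaller than $\eta^N$. Then any $Q$ consecutive nonnegative integers include a good one.

For a good $q$, evaluate $P$ at $\boldsymbol b'+\boldsymbol r(\boldsymbol p)$. By (7) and (8), the leading terms have a sum of sign $\sigma_P$ and of absolute value at least $2^{q\Lambda_P-B'}$. By (6), the other terms contribute at most $2^{q(\Lambda_P-\delta)+B'}$. Here $B'$ is $B$-bounded and independent of $q$ and $P$. Thus the first good $q>2B'/\delta$ gives a solution of $\Phi$ with $B$-bounded norm. This proves (4). ∎

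**Theorem 9.** *For almost every $\xi>1$ there is $C$ such that the following holds for all $n,k\ge1$. Every dichotomy of a subset of $\{-1,0,1,2,\xi\}^n$ that is induced with $k$ monomials is induced with $k$ monomials and degree at most $\operatorname{tow}(Cnk)$.*

*Proof.* Let $\xi$ be generic. Take an inducing neuron, and keep the parities of its $N=nk$ exponents and which of them are zero. Write the exponents as $\boldsymbol b=2\boldsymbol c+\boldsymbol\pi$, where $\boldsymbol\pi$ is the parity vector.

At each point, the value of each monomial is now a fixed integer polynomial in $\xi$ and the numbers $2^{c_i}$ and $\xi^{c_i}$. The conditions $b_i=0$ and $b_i>0$ read $2^{b_i}=1$ and $2^{b_i}>1$. By (F1), the existence of suitable weights is therefore expressed by a quantifier-free formula of $N$-bounded size. Lemma 8 gives a solution of norm at most $\exp_{C'N}(N)$ for a constant $C'$. The claim follows from $N\le\operatorname{tow}(N)$. ∎

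## 6 Conclusion

For almost every alphabet $\{-1,0,1,2,\xi\}$ with $\xi>1$, large $n$, and $2\le k\le2^{n/8}$, the worst-case degree of a higher-order neuron is a tower of height $\Theta(nk)$. For $k\le n/8$, the lower bound already holds for an explicit shattered subset of $\{0,1,2,3\}^n$. Real exponents of linear size shatter the same set, so the cost lies entirely in the passage from real to integer exponents.

This has an unconditional consequence for learning. Neurons with two monomials have VC dimension $O(n^2)$ (Karpinski and Macintyre, 1997), so polynomially many examples suffice to learn them. Under the uniform distribution on the $O(n)$ points of Theorem 3, however, an error below $1/|S|$ requires inducing the target dichotomy exactly. A learner that outputs a neuron with two monomials, with exponents written in binary, therefore cannot run in elementary time.

Our results concern prescribed sets and leave the gap between the known bounds on the VC dimension unchanged. We also leave open whether Theorem 9 holds for $\xi=3$, and whether a number of monomials polynomial in $n$ and $k$ always permits elementary degree.
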